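# What one agent learns from its own allocation: privacy limits of exact multi-demand resource allocation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed optimal resource allocation; Privacy; Identifiability; Inverse optimization

## Abstract

We study what an exact solver of an in-network resource allocation problem must disclose, even if it tells each agent only its own allocation. One agent records its allocation while a public demand varies over an arbitrarily small piece of a plane containing the direction of that agent's weight vector. We assume smooth strongly convex costs, an indecomposable weight matrix, and a rank condition which says that no group of other agents acts as a single agent.

For generic costs, the record determines the weights and the local marginal cost curves of all other agents, among problems with no more agents. The only ambiguities are names, units, translations and an explicit finite-dimensional family of polynomial terms. Genericity can be dropped if the agents' first-order sensitivities are distinct and no marginal cost solves a polynomial differential equation. The rank condition is necessary, and it fails for a single demand. We also give a stability estimate under a priori bounds, and a counterpart for nondegenerate piecewise quadratic costs observed at all demands.

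## 1. Introduction

A network of $N$ agents with private costs $f^i:\mathbb R\to\mathbb R$ and weights $\omega^i\in\mathbb R^p$ meets $p$ demands at least cost by solving

$$\min_{\mathbf x\in\mathbb R^N}\ \sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \omega^1x^1+\cdots+\omega^Nx^N=\mathbf b. \tag{1}$$

Kia [1] gave a distributed solver for (1) in which no gradients are transmitted, and left the characterization of its privacy as future work. We ask what any exact solver can keep private when it is used repeatedly. Whatever its messages are, it must give each agent that agent's optimal allocation. With one demand, this output reveals only an aggregate of the other costs. With several demands, we show that it can reveal the agents one by one.

*Literature review:* Later solvers for (1) also avoid exchanging gradients [2]. Encryption [3] and secure aggregation [4] protect the messages, and joint differential privacy [5] protects the output by making it inexact. Inference from outputs is studied for quadratic functions in [3], and leakage bounds for nonlinear aggregates appear in [6].

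Recovery from complete price data is studied for electricity markets in [7] and for exchange economies in [8]. For (1), knowing the whole multiplier as a function of $\mathbf b$ reduces recovery to the classical decomposition of a sum of ridge functions [9]. Our observer sees one scalar, so this reduction is unavailable.

When the weights form an incidence matrix, (1) describes a resistor network. Recovery on a given circular planar graph from the full boundary map is characterized in [10], and for nonlinear resistors in [11]. That nonlinearity can help identification is known for feedforward networks [12,13]. Here the matrix is an unknown real matrix, and the number of varied inputs is two regardless of $N$.

Our proofs borrow the leading-term argument of web geometry [14], Ax's use of differential forms to study algebraic relations [15], and the idea of reading a piecewise linear network from its creases [16].

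*Statement of contributions:* We assume throughout that (1) does not split into independent problems.

- Under a rank condition, Theorem 4.1 classifies all smooth problems with at most $N$ agents that look the same to the observer. It applies to generic costs. It also applies to every profile with distinct sensitivities in which no marginal cost solves a polynomial differential equation.
- For generic costs, derivatives of order $4N^3$ suffice to find the weights. Under a priori bounds, finitely many inexact runs give Hölder estimates (Corollary 4.1).
- The rank condition is necessary (Proposition 4.2).
- Theorem 4.2 treats nondegenerate piecewise quadratic costs, each with a breakpoint, when all demands are observed.

These are identifiability results. We do not claim an efficient reconstruction method, and purely quadratic costs are not exposed by the experiment we study.

## 2. Preliminaries

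### 2.1. Notations

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge3$. Put $\mathcal H=\{2,\dots,N\}$, $\mathcal H_0=\mathcal H\cup\{0\}$ and $\mathcal I=\{0,\dots,N\}$. Smooth means $C^\infty$. For a family of scalar functions $\rho_i$ and a vector $v$, we write $\rho(v)=(\rho_i(v_i))_i$.

The ring of real formal power series in $t=(t_0,t_1)$ is $\mathcal R$, and $\partial_l=\partial/\partial t_l$. The *order* of a series is its lowest degree, and its *leading form* is its homogeneous part of that degree. We write $u\equiv v\ (L)$ if $u-v$ has order at least $L$.

### 2.2. Powers of linear forms

We call linear forms *distinct* if they are nonzero and pairwise non-proportional.

**Lemma 2.1** (*Independence of Powers*). *If $c_1,\dots,c_r$ are distinct and $m\ge r-1$, then $c_1^m,\dots,c_r^m$ are linearly independent.*

**Proof.** Fix $j$. For each $i\ne j$, differentiate a linear relation once along a vector annihilated by $c_i$ but not by $c_j$. Only the term with index $j$ survives, so its coefficient is zero. □

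### 2.3. Semialgebraic sets and matroids

We use the following standard facts [17,18].

**(S1)** A set defined by polynomial inequalities and real quantifiers is semialgebraic. It is a finite union of smooth semialgebraic manifolds. If its interior is empty, it lies in the zero set of a nonzero polynomial.

**(S2)** If the image of a semialgebraic set under a coordinate projection has an interior point, the projection has a $C^1$ section over some open set.

**(S3)** If $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi^{-1}(0)\subseteq\phi^{-1}(0)$, then $|\phi|\le C|\psi|^\vartheta$ for some $C,\vartheta>0$.

We also use Edmonds' intersection theorem [19, Theorem 41.1]. For two matroids on a set $Y$ with rank functions $r_1,r_2$, the largest common independent set has size $\min_{S\subseteq Y}\{r_1(S)+r_2(Y\setminus S)\}$.

## 3. Problem statement

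Agent 1 is the observer. Fix a nonzero vector $\omega^0\in\mathbb R^p$. Problem (1) is solved repeatedly, with fixed costs and weights, for the demands

$$\mathbf b-\tau_0\omega^0-\tau_1\omega^1,\qquad \tau=(\tau_0,\tau_1)\text{ near }0.$$

Agent 1 knows $\tau$ and $f^1$. It sees only $X(\tau)$, the change in its own optimal allocation. Except in Theorem 4.2, all costs are smooth and strongly convex.

**Remark 3.1** (*The Solver of [1]*). Every exact solver discloses $X$. In algorithm (9) of [1], agent 1 can also create these demands itself, since adding a vector to its initial state $\mathbf v^1(0)$ is equivalent to adding that vector to $\mathbf b$.

For $T\subseteq\mathcal I$, let $\Omega_T$ have columns $\omega^i$, $i\in T$. Define

$$\lambda(T)=\operatorname{rank}\Omega_T+\operatorname{rank}\Omega_{\mathcal I\setminus T}-p .$$

**Assumption 1.** The matrix $\Omega_{\mathcal V}$ has rank $p$, and $\operatorname{rank}\Omega_T+\operatorname{rank}\Omega_{\mathcal V\setminus T}>p$ for every nonempty proper subset $T$ of $\mathcal V$.

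**Assumption 2.** We have $\lambda(T)\ge2$ for every $T\subseteq\mathcal H$ with $|T|\ge2$.

Assumption 1 says that (1) does not split. It implies that no weight is zero, that any $N-1$ of the agents' weights span $\mathbb R^p$, and that $\lambda(T)\ge1$ for every nonempty proper subset $T$ of $\mathcal I$. Assumption 2 says that no group of other agents interacts with the rest through a single scalar.

Let $\bar{\mathbf x}$ be the minimizer at $\tau=0$. Put

$$E=\ker\Omega_{\mathcal I},\qquad \Lambda=E\times E^\perp,\qquad g_i(z)=\nabla f^i(\bar x^i+z)-\nabla f^i(\bar x^i).$$

For $i\in\mathcal H$, let $x_i$ be the change in allocation $i$. Let $y$ be $-\Omega_{\mathcal I}^\top$ times the change in the multiplier, and let $t=(\tau_0,X+\tau_1)$. The KKT conditions become $y_1=g_1(X)$ and

$$(x,y)\in\Lambda,\qquad x_0=t_0,\quad x_1=t_1,\qquad y_i=g_i(x_i),\quad i\in\mathcal H. \tag{2}$$

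A *model* is any pair $(E,g)$ of the following kind. The subspace $E\subseteq\mathbb R^{\mathcal I}$ projects onto the plane of coordinates $0,1$. Each $g_i$, $i\in\mathcal H$, is a smooth germ with $g_i(0)=0$ and $g_i'(0)>0$. A model records the weights up to row operations, and the marginal cost curves up to translation.

Competing models carry tildes. They may have any number of demands and need not satisfy Assumptions 1 and 2. Problems with fewer agents are included by adding coordinates that vanish on $\tilde E$.

**Lemma 3.1** (*Solvability of a Model*). *For any model and any positive numbers $d_i$, the map $(u,w)\mapsto(u_0,u_1,(w_i-d_iu_i)_{i\in\mathcal H})$ is an isomorphism from $\Lambda$ to $\mathbb R^{\mathcal I}$.*

**Proof.** The dimensions agree. On the kernel, $0=u^\top w=\sum_{\mathcal H}d_iu_i^2$. Thus $u=0$ and $w$ is supported on $\{0,1\}$. Since $E$ projects onto these coordinates, $w=0$. □

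Consequently (2) has a unique smooth local solution $(x(t),y(t))$. We call $y_1(t)$ the *response*.

Take $d_i=g_i'(x_i(t))$, and let $\zeta^l=(u^l,w^l)$ be the preimage of the $l$th unit vector in Lemma 3.1. Write $\zeta^l_i=(u^l_i,w^l_i)^\top$. Let $G_i(z)=\int_0^zg_i$ and $W=\sum_{\mathcal H}G_i(x_i)$. Differentiating (2) and using $y\perp E$ gives

$$\partial_l(x,y)=\zeta^l,\qquad \partial_lW=-y_l,\qquad l=0,1. \tag{3}$$

In the same way, a first-order variation $\delta$ of the model that fixes $E$ satisfies

$$\delta(x,y)=\sum_{j\in\mathcal H}(\delta g_j)(x_j)\,\zeta^j,\qquad \delta W=\sum_{j\in\mathcal H}(\delta G_j)(x_j). \tag{4}$$

Since $u^1\perp w^1$, we have $\partial_1y_1\le0$. Hence $t\mapsto\tau=(t_0,t_1-g_1^{-1}(y_1(t)))$ is a local diffeomorphism. The observation $X$ and the response therefore determine each other, and so do their Taylor polynomials of any given degree.

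The *sensitivities* $c_i$, $i\in\mathcal H_0$, are the linear parts of $x_i(t)$. Thus $c_0=t_0$. For $i\in\mathcal H$, with $d_i=g_i'(0)$,

$$c_i=-d_i^{-1}\omega^{i\top}M^{-1}(t_0\omega^0+t_1\omega^1),\qquad M=\sum_{l\in\mathcal H}d_l^{-1}\omega^l\omega^{l\top}.$$

**Lemma 3.2** (*Distinct Sensitivities*). *Under Assumption 1, $\omega^{i\top}M^{-1}\omega^1\neq0$ for all $i\in\mathcal H$ and all $d$ outside the zero set of a nonzero polynomial. If Assumption 2 also holds, the sensitivities are distinct outside such a set.*

**Proof.** Let $U,V$ be $p\times m$ matrices. Apply the Cauchy–Binet formula to $\det(M+zUV^\top)$ and take the coefficient of $z^m$. This gives

$$\det M\,\det(V^\top M^{-1}U)=\sum_{S\subseteq\mathcal H,\ |S|=p-m}\det[\Omega_S,U]\det[\Omega_S,V]\prod_{l\in S}d_l^{-1}.$$

It suffices to find a set $S$ that completes both $U$ and $V$ to bases. We apply Edmonds' theorem to the remaining columns, taken modulo the range of $U$ and modulo the range of $V$.

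For $U=\omega^1$ and $V=\omega^i$, Assumption 1 makes the minimum at least $p-1$. This proves the first claim, which says that $c_i$ and $c_0$ are distinct.

For $U=[\omega^0,\omega^1]$ and $V=[\omega^i,\omega^j]$, both matrices have rank two, because $\lambda(\mathcal H)\ge2$ and $\lambda(\{i,j\})\ge2$. The minimum is that of $\lambda(T)+p-4$ over $\{i,j\}\subseteq T\subseteq\mathcal H$, which is at least $p-2$. □

Let $Q\subseteq\mathcal H$ be the set of indices $i$ such that $\beta_i\neq0$ for some diagonal matrix $\beta$ with $\beta E^\perp\subseteq E$ and $\beta_0=\beta_1=0$.

**Lemma 3.3** (*Diagonal Symmetries*). *Under Assumption 1, a diagonal matrix that preserves $E$ or $E^\perp$ is scalar. A diagonal matrix $\gamma$ with $\gamma E\subseteq E^\perp$ vanishes on $Q$.*

**Proof.** A diagonal matrix preserving one of the two spaces preserves both, and so do its spectral projections. If it were not scalar, $E^\perp$ would split along a partition of $\mathcal I$, giving $\lambda(T)=0$.

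For the second claim, take $\beta$ as in the definition of $Q$. The product $\beta\gamma$ preserves $E$ and vanishes at index 1, so it is zero. □

Three operations leave the response unchanged.

1. *Relabeling* permutes $\mathcal H$.
2. *Rescaling* replaces $(x,y)$ by $(\kappa x,\kappa^{-1}y)$, where $\kappa$ is invertible and diagonal with $\kappa_0=\kappa_1=1$. This is a change of units.
3. A *shear* consists of polynomials $\rho_i,\sigma_i$, $i\in\mathcal I$, without constant terms, such that $\rho_1=\sigma_0=\sigma_1=0$ and
$$\rho(E)\subseteq E^\perp,\qquad \sigma(E^\perp)\subseteq E. \tag{5}$$
It replaces $g_i$ by $g_i+\rho_i$ for $i\in\mathcal H\setminus Q$, and $g_i^{-1}$ by $g_i^{-1}+\sigma_i$ for $i\in Q$. The new slopes are required to be positive.

To verify the third, differentiate (5). The definition of $Q$ and Lemma 3.3 show that $\sigma_i=0$ off $Q$ and $\rho_i=0$ on $Q$. Hence $(x+\sigma(y),y+\rho(x))$ solves the new model, with the same response.

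Under Assumptions 1 and 2, shears have degree at most $N-3$. Indeed, the coefficients $\rho_{im}$ of degree $m$ satisfy $\sum_{\mathcal H_0}\rho_{im}v_i^{m+1}=0$ on $E$. These coordinate forms are distinct by Lemma 3.2, so Lemma 2.1 applies. The same argument on $E^\perp$ applies to $\sigma$.

A model is *equivalent* to $(E,g)$ if, after relabeling and rescaling, it is a shear of $(E,g)$. It is *$N$-equivalent* if this holds with the marginal costs compared only modulo $z^N$. Our aim is to show that no other model has the same response.

## 4. Identification of the network from one allocation

We first prove a statement about finitely many derivatives. Put $K=4N^3$ and $a=(g_i^{(k)}(0))_{i\in\mathcal H,\,1\le k\le K}$.

The *tuple* of a model consists of $a$ and the orthogonal projector $\Pi$ onto $E$. The first condition in (2) reads $(I-\Pi)x+\Pi y=0$. By Lemma 3.1, the Taylor coefficients of $(x,y)$ up to degree $K$ are rational functions of the tuple, without poles.

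**Proposition 4.1** (*Identification from Finitely Many Derivatives*). *Let Assumptions 1 and 2 hold. There is a nonzero polynomial $\mathcal P$, depending only on $\Omega_{\mathcal I}$, with the following property. If $\mathcal P(a)\ne0$, then the sensitivities are distinct, and every model whose response has the same Taylor polynomial of degree $K$ is $N$-equivalent to $(E,g)$.*

**Proof.** We may take all marginal costs to be polynomials of degree at most $K$. The set of $a$ that admit a competitor violating the conclusion is semialgebraic. By (S1) and Lemma 3.2, it suffices to show that this set has empty interior.

Suppose it does not. By (S2), there is an open set $\mathcal A$ on which the sensitivities are distinct and the tuple of a violating competitor is a $C^1$ function of $a$. We work with Taylor series in $t$, whose coefficients are then $C^1$ on $\mathcal A$. Put $\chi(z)=(W-\tilde W)(z,0)$. By (3),

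$$W\equiv\tilde W+\chi(t_0),\qquad \tilde y_1\equiv y_1,\qquad \tilde y_0\equiv y_0+\chi'(t_0)\qquad (K). \tag{6}$$

Set
$$s=2N^2,\qquad \ell=N+s,\qquad L_1=K-\ell,\qquad L_2=K-2\ell,$$
and note that $K>(N+1)\ell$. Call a series in one variable *high* if its order is at least $N$.

A directional derivative $\delta$ at a point of $\mathcal A$ is *admissible* if $\delta\tilde\Pi=0$ and all of $\delta G_i$, $\delta\tilde G_i$, $\delta\chi$ are high. Among directions with every $\delta G_i$ high, this imposes at most $(N+1)(N+2)/2+N(N-2)\le s$ linear conditions. For admissible $\delta$, equations (4) and (6) give

$$\sum_{i\in\mathcal H}(\delta G_i)(x_i)\equiv\sum_{i\in\mathcal H}(\delta\tilde G_i)(\tilde x_i)+(\delta\chi)(t_0)\qquad(K). \tag{7}$$

*Step 1: matching the agents.* For $N<L\le K$, let $\mathcal U_L$ be the space of sums $\sum_{i\in\mathcal H_0}\psi_i(x_i)$ with all $\psi_i$ high, taken modulo order $L$. Define $\tilde{\mathcal U}_L$ in the same way from $\tilde x$. Lemma 2.1 gives the following fact.

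**(F)** If the least order of the high series $\psi_i$ is $m$, then $\sum\psi_i(x_i)$ has order $m$, and its leading form is a combination of the $c_i^m$.

Thus $\dim\mathcal U_L=N(L-N)\ge\dim\tilde{\mathcal U}_L$. By (7),

$$\dim(\mathcal U_L\cap\tilde{\mathcal U}_L)\ge N(L-N)-s. \tag{8}$$

Fix $l\in\mathcal H$. If $\tilde c_l=0$, then $\dim\tilde{\mathcal U}_K\le(N-1)(K-N)+K/2$. This contradicts (8), since $K>2\ell$. Hence $\tilde c_l\neq0$.

The $s+1$ series $\tilde x_l^N,\dots,\tilde x_l^\ell$ are therefore independent in $\tilde{\mathcal U}_K$. By (8), some nonzero combination $\psi(\tilde x_l)$ of them lies in $\mathcal U_K$. Let $m\in[N,\ell]$ be its order. By (F) and Lemma 2.1, $\tilde c_l$ is proportional to some $c_i$, $i\in\mathcal H_0$.

Use $(x_i,t')$ as formal coordinates, where $t'=t_0$ if $i\ne0$ and $t'=t_1$ otherwise. Write $\tilde x_l=h(x_i)+e$, where $h$ has order one and $t'$ divides $e$. Suppose $e\neq0$, and let it have order $r\ge2$ and leading form $e_r$. The series $\psi(\tilde x_l)-\psi(h(x_i))$ lies in $\mathcal U_K$, and its leading form is a nonzero multiple of $c_i^{m-1}e_r$. If $m+r-1<K$, then (F) gives

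$$c_i^{m-1}e_r=\sum_{j\in\mathcal H_0}\alpha_jc_j^{m+r-1}.$$

Differentiate $r+1$ times along the kernel of $c_i$. The left side vanishes. Since $m-2\ge N-2$, Lemma 2.1 gives $\alpha_j=0$ for $j\ne i$. Then $e_r$ is a multiple of $c_i^r$, which is impossible because $t'$ divides $e_r$. We conclude that $\tilde x_l\equiv h(x_i)\ (L_1)$.

Extend the map $l\mapsto i$ by $0\mapsto0$. It is onto $\mathcal H_0$, because otherwise $\dim\tilde{\mathcal U}_{L_1}\le(N-1)(L_1-N)$, contrary to (8). It is therefore a bijection, and it is locally constant in $a$ by continuity of the sensitivities. After shrinking $\mathcal A$ and relabeling,

$$\tilde x_i\equiv h_i(x_i)\quad(L_1),\qquad i\in\mathcal H, \tag{9}$$

where each $h_i$ has order one and $C^1$ coefficients. Below, $h_i'$ means $h_i'(x_i)$, which is a unit of $\mathcal R$.

*Step 2: varying one cost at a time.* A *probe* for $j\in\mathcal H$ is an admissible $\delta$ with $\delta G_i=0$ for $i\neq j$ and $\delta G_j=\phi$, where $\phi$ is a nonzero combination of $z^N,\dots,z^\ell$. There are $s+1$ coefficients and at most $s$ conditions, so probes exist for every $j$ at every point of $\mathcal A$.

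By (7), (9) and (F), a probe satisfies $\delta\chi\equiv0$, $\delta\tilde G_i\equiv0$ for $i\ne j$, and $(\delta\tilde G_j)\circ h_j\equiv\phi$, all modulo order $L_1$. Then (4) gives

$$\delta(x,y)=\phi'(x_j)\zeta^j,\qquad \delta(\tilde x,\tilde y)\equiv\phi'(x_j)\tilde\zeta^j/h_j'\quad(L_1-1). \tag{10}$$

Applying $\delta$ to (9) for $i\ne j$ yields

$$(\delta h_i)(x_i)\equiv\phi'(x_j)\big(\tilde u^j_i/h_j'-h_i'u^j_i\big)\quad(L_1-1).$$

A leading form on the left is a multiple of a power of $c_i$, while one on the right is divisible by $c_j$. Hence both sides vanish modulo order $L_1-1$. Since $\phi'$ has order at most $\ell-1$,

$$\tilde u^j_i/h_j'\equiv h_i'u^j_i\quad(L_2),\qquad i\in\mathcal H\setminus\{j\}. \tag{11}$$

Applying $\delta$ to the last two relations of (6), and dividing by $\phi'(x_j)$, gives likewise

$$\tilde w^j_i/h_j'\equiv w^j_i\quad(L_2),\qquad i=0,1. \tag{12}$$

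Define $2\times2$ matrices over $\mathcal R$ by

$$T_0=\begin{bmatrix}1&0\\ \chi''(t_0)&1\end{bmatrix},\qquad T_1=I,$$

$$T_i\begin{bmatrix}1\\ d_i\end{bmatrix}=h_i'\begin{bmatrix}1\\ \tilde d_i\end{bmatrix},\qquad T_i\zeta^i_i=\tilde\zeta^i_i/h_i',\qquad i\in\mathcal H.$$

They are well defined and have determinant one, because $w^i_i-d_iu^i_i=1$ in both models. Let $\mathbf T$ act on the $i$th pair of coordinates by $T_i$. Then

$$\mathbf T\zeta^l\equiv\tilde\zeta^l\ \ (l=0,1),\qquad \mathbf T\zeta^j\equiv\tilde\zeta^j/h_j'\ \ (j\in\mathcal H)\qquad(L_2). \tag{13}$$

The first relation follows by differentiating (6) and (9) in $t$. The second holds at index $j$ by definition, at the other indices of $\mathcal H$ by (11), and at indices $0,1$ by (12).

*Step 3: recovering the weights.* Extend scalars to $\mathcal R$ modulo order $L_2$. Lemma 3.3 remains valid, since it can be applied to the coefficient of each monomial. By (13), $\mathbf T\Lambda=\tilde\Lambda$.

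The map $J(u,w)=(u,-w)$ preserves both $\Lambda$ and $\tilde\Lambda$. Hence

$$\mathbf T^{-1}J\mathbf T=\begin{bmatrix}\alpha&\beta\\ \gamma&\epsilon\end{bmatrix}$$

preserves $\Lambda$, where the four blocks are diagonal. This means that $\alpha E\subseteq E$, $\epsilon E^\perp\subseteq E^\perp$, $\beta E^\perp\subseteq E$ and $\gamma E\subseteq E^\perp$.

Lemma 3.3 and $T_1=I$ give $\alpha=I$, $\epsilon=-I$ and $\beta_1=\gamma_1=0$. The form of $T_0$ gives $\beta_0=0$. So $\beta$ vanishes off $Q$ and $\gamma$ vanishes on $Q$. Consequently

$$\mathbf S=\begin{bmatrix}I&\beta/2\\ -\gamma/2&I\end{bmatrix}$$

is an automorphism of $\Lambda$, and $\mathbf S^{-1}J\mathbf S=\mathbf T^{-1}J\mathbf T$.

Thus $\mathbf T\mathbf S^{-1}$ commutes with $J$. It must equal $\operatorname{diag}(\kappa,\kappa^{-1})$, with $\kappa$ diagonal, $\kappa E=\tilde E$ and $\kappa_0=\kappa_1=1$. The matrix $\kappa(0)^{-1}\kappa$ preserves $E$, so it is the identity. Hence $\kappa$ does not depend on $t$.

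Each $\kappa_i$ is the upper left entry of $T_i(0)$, so it is $C^1$ in $a$. For a probe $\delta$, differentiate the identity $\tilde\Pi\kappa v=\kappa v$, $v\in E$. This shows that $\kappa^{-1}\delta\kappa$ preserves $E$, and hence $\delta\kappa=0$.

Rescale the competitor by $\kappa^{-1}$. Now $\tilde E=E$. By (3), (10) and (13), if $D$ is $\partial_0$, $\partial_1$ or a probe, then

$$D\tilde x\equiv Dx+\tfrac12\beta\,Dy,\qquad D\tilde y\equiv Dy-\tfrac12\gamma\,Dx\qquad(L_2). \tag{14}$$

*Step 4: recovering the costs.* By (14), $\tilde x_i\equiv x_i$ off $Q$ and $\tilde y_i\equiv y_i$ on $Q$, modulo order $L_2$. Define

$$\rho_0=\chi',\qquad \rho_i=\tilde g_i-g_i\ \ (i\in\mathcal H\setminus Q),\qquad \sigma_i=\tilde g_i^{-1}-g_i^{-1}\ \ (i\in Q),$$

and let all other $\rho_i,\sigma_i$ be zero. Throughout $\mathcal A$ we have

$$\tilde y-y\equiv\rho(x),\qquad \tilde x-x\equiv\sigma(y)\qquad(L_2). \tag{15}$$

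For $i\notin Q$, differentiate (15) in $t$ and compare with (14). This gives $\rho_i'(x_i)\equiv-\gamma_i/2\ (L_2-1)$. Next apply a probe to (15) and compare with (14) again. Since $\delta x_i$ has no constant term, we obtain $\delta\rho_i\equiv0\ (L_2)$.

We claim that, throughout $\mathcal A$, for $0\le m\le N-1$ and all $v^{(0)},\dots,v^{(m)}\in E$,

$$\sum_i\rho_i^{(m)}(x_i)\,v^{(0)}_i\cdots v^{(m)}_i\equiv0\qquad(L_2-m\ell). \tag{16}$$

For $m=0$ this is (15), since $\tilde y-y\in E^\perp$. Given (16) for $m$, apply $\partial_0$, $\partial_1$ and a probe for each $j$. For the probes, use $\delta\rho\equiv0\ (L_2)$ and divide by $\phi'(x_j)$. We obtain

$$\sum_i\rho_i^{(m+1)}(x_i)\,u^l_i\,v^{(0)}_i\cdots v^{(m)}_i\equiv0\quad(L_2-(m+1)\ell),\qquad l\in\mathcal I.$$

The $u^l$ generate $E$ over $\mathcal R$, so (16) holds for $m+1$.

Since $L_2>(N-1)\ell$, we may set $t=0$ in (16). It follows that the Taylor polynomial of $\rho$ of degree $N-1$ maps $E$ into $E^\perp$. Exchanging $x,u,E$ with $y,w,E^\perp$ gives the corresponding statement for $\sigma$. These polynomials form a shear. The competitor is therefore $N$-equivalent to $(E,g)$, a contradiction. □

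The equation $\mathcal P=0$ couples the costs of different agents, so the agents might try to satisfy it by coordinating their costs. The next lemma shows that this cannot persist unless some individual cost is special. Put $a(t)=(g_i^{(k)}(x_i(t)))_{i\in\mathcal H,\,1\le k\le K}$.

**Lemma 4.1** (*A Joint Relation Forces an Individual One*). *Suppose that on an open set of $t$ the differentials $dx_i$, $i\in\mathcal H$, are distinct and a nonzero polynomial vanishes at $a(t)$. Then, for some $j\in\mathcal H$ and some nonzero polynomial $R$,*

$$R\big(z,g_j(z),\dots,g_j^{(B)}(z)\big)=0$$

*on an interval, where $B=N(K+N)\le5N^4$.*

**Proof.** Consider the space with coordinates $(x,y)\in\Lambda$ and $a_{ik}$, $i\in\mathcal H$, $k\ge1$, where $a_{i1}>0$. Only indices $k\le K+B+1$ will occur. Put $a_{i0}=y_i$ and $t_l=x_l$ for $l=0,1$. The solution of (2) defines a surface $\Sigma$ in this space, on which $a_{ik}=g_i^{(k)}(x_i)$.

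Compute $\zeta^l$ with $d_i=a_{i1}$, and define vector fields $D_0,D_1$ by

$$D_l(x,y)=\zeta^l,\qquad D_la_{ik}=u^l_i\,a_{i,k+1}.$$

Along $\Sigma$ they act as $\partial_0,\partial_1$. Let $\theta_{ik}=da_{ik}-a_{i,k+1}dx_i$ for $k\geq0$. By Lemma 3.1, these forms together with $dt_0,dt_1$ are a coframe. Direct calculation of the Lie derivatives gives

$$\theta_{ik}(D_l)=0,\qquad \mathcal L_{D_l}\theta_{ik}=u^l_i\,\theta_{i,k+1},\qquad \mathcal L_{D_l}dt_0=\mathcal L_{D_l}dt_1=0. \tag{17}$$

Choose a nonzero polynomial $P(a)$ of least degree that vanishes on some open piece of $\Sigma$ over the given set. By minimality, we can shrink the piece so that $dP\ne0$ on it. There $D_lP=0$, so $dP=\sum e_{ik}\theta_{ik}$.

Shrink the piece again so that each $e_{ik}$ vanishes either identically or nowhere. Let $A\ne\emptyset$ be the set of agents with a nonzero coefficient. For $i\in A$, let $k_i\le K$ be the largest index of such a coefficient.

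All functions $P_{rn}=D_0^rD_1^nP$ vanish on the piece. By (17), for $m=r+n$ their differentials there are

$$dP_{rn}=\sum_{i\in A}e_{ik_i}(u^0_i)^r(u^1_i)^n\,\theta_{i,k_i+m}+\big(\text{a combination of }\theta_{ik},\ i\in A,\ k<k_i+m\big).$$

For $m\ge N$, Lemma 2.1 shows that the leading sums span all $\theta_{i,k_i+m}$, $i\in A$. So the $dP_{rn}$ with $r+n\le B$ span a subspace of
$$\operatorname{span}\{\theta_{ik}:i\in A,\ k\le k_i+B\}$$
of codimension at most $\sum_{i\in A}(k_i+N)\le B$. Fix $j\in A$. At each point of the piece, this subspace contains a nonzero combination of the $B+1$ forms $\theta_{j0},\dots,\theta_{jB}$.

By (S1), the common zero set of these $P_{rn}$ is a finite union of smooth semialgebraic manifolds. The $dP_{rn}$ vanish on their tangent spaces. Hence every point of the piece is a critical point of the map $(x_j,a_{j0},\dots,a_{jB})$ restricted to one of these manifolds. The critical values form a semialgebraic set, which has measure zero by Sard's theorem. By (S1) they lie in the zero set of a nonzero polynomial $R$. Finally, $x_j$ covers an interval because $dx_j\ne0$. □

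We can now prove the main result.

**Theorem 4.1** (*What One Allocation Reveals*). *Let Assumptions 1 and 2 hold, and let the costs be smooth and strongly convex. Suppose that either*

*(a) $\mathcal P(a)\ne0$, with $\mathcal P$ as in Proposition 4.1; or*

*(b) the sensitivities are distinct, and no $g_i$, $i\in\mathcal H$, satisfies a nonzero polynomial differential equation of order at most $5N^4$ on any interval.*

*Then a model gives agent 1 the same allocations $X(\tau)$ near $\tau=0$ if and only if it is equivalent to $(E,g)$.*

**Proof.** Sufficiency was shown in Section 3. For necessity, note that $\mathcal P(a(t))\ne0$ on a dense subset of a small disc around $0$. This follows from continuity in case (a) and from Lemma 4.1 in case (b). Call such $t$ *good*.

Recenter both models at a good $t$. Their responses still agree, so they are $N$-equivalent through a permutation $\pi$, a rescaling $\kappa$ and a shear $(\rho^t,\sigma^t)$. In particular, at this $t$,

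$$d\tilde x_{\pi(i)}=\kappa_i\,dx_i\ \ (i\in\mathcal H\setminus Q),\qquad d\tilde y_{\pi(i)}=\kappa_i^{-1}dy_i\ \ (i\in Q). \tag{18}$$

By Lemma 3.3, $\pi$ determines $\kappa$, so only finitely many pairs $(\pi,\kappa)$ occur. A pair that occurs arbitrarily near $0$ satisfies (18) at $0$. Since the $c_i$ are distinct, this determines $\pi$. Thus a single pair serves all good points of a smaller disc. Relabel and rescale by this pair.

By density, (18) gives $\tilde x_i=x_i$ off $Q$ and $\tilde y_i=y_i$ on $Q$. Let $i\in\mathcal H\setminus Q$. By the degree bound for shears, the $(N-1)$th derivative of $\rho_i=\tilde g_i-g_i$ vanishes at $x_i(t)$ for every good $t$. It therefore vanishes near $0$, and $\rho_i$ is a polynomial of degree below $N$. The same holds for $\sigma_i=\tilde g_i^{-1}-g_i^{-1}$, $i\in Q$.

Fix one good $t$ near $0$. Polynomials of degree below $N$ that agree modulo $z^N$ are equal. Hence

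$$\rho_i(z)=\rho^t_i(z-x_i(t))-\rho^t_i(-x_i(t)).$$

Define the remaining components of $\rho$ by the same formula. Since $x(t)\in E$, we get $\rho(E)\subseteq E^\perp$. The same argument gives $\sigma(E^\perp)\subseteq E$. Thus $(\rho,\sigma)$ is a shear. □

The leakage does not require perfect accuracy or infinitely many runs.

**Corollary 4.1** (*Finitely Many Inexact Runs*). *Assume case (a) of Theorem 4.1. Fix a compact semialgebraic set $\mathcal K$ of tuples and constants $C_0,h_0>0$. There are $C,\vartheta>0$ such that the following holds for all small $\varepsilon>0$.*

*Let a model have its tuple in $\mathcal K$, and let its allocation $\tilde X$ have $C^{K+1}$ norm at most $C_0$ on $[0,h_0]^2$. Suppose that $|\tilde X-X|\le\varepsilon$ at the $(K+1)^2$ points $\tau\in\varepsilon^{1/(K+1)}\{0,\dots,K\}^2$. Then its tuple is within $C\varepsilon^\vartheta$ of the tuple of a model $N$-equivalent to $(E,g)$.*

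**Proof.** Put $h=\varepsilon^{1/(K+1)}$. The Taylor polynomial of $\tilde X-X$ of degree $K$ is $O(\varepsilon)$ on the grid. By interpolation, its coefficients are $O(\varepsilon/h^K)=O(h)$.

Apply (S3) on $\mathcal K$. Take $\psi$ to be the norm of these coefficients, and $\phi$ the distance to the set of all tuples for which they vanish. By Proposition 4.1, those tuples belong to $N$-equivalent models. □

Next we show that Assumption 2 cannot be dropped, even when the weights are public.

**Proposition 4.2** (*Groups That Remain Private*). *Let Assumption 1 hold, and let $T\subseteq\mathcal H$ satisfy $|T|\ge2$ and $\lambda(T)=1$. For any $i\in T$, replace $g_i$ by any smooth germ through the origin whose slope is close enough to $g_i'(0)$. Then the cost of one other member of $T$ can be adjusted so that all allocations outside $T$ are unchanged near $\tau=0$.*

**Proof.** Let $\varpi$ span the intersection of the ranges of $\Omega_T$ and $\Omega_{\mathcal I\setminus T}$. The equations

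$$\Omega_Tx_T=z\varpi,\qquad g_l(x_l)=\omega^{l\top}\nu\ \ (l\in T),\qquad \nu\in\operatorname{range}\Omega_T \tag{19}$$

determine $(x_T,\nu)$ locally as a function of $z$. Put $g_T(z)=\varpi^\top\nu$.

The rest of (2) depends on the costs in $T$ only through $g_T$. Indeed, $\Omega_Tx_T$ is a multiple of $\varpi$ for every $x\in E$. Also, linear functionals on the two ranges have a common extension exactly when they agree on $\varpi$.

Let $(u^\circ,\nu^\circ)$ be the derivative of the solution of (19) at $z=0$. Some $j\in T\setminus\{i\}$ has $u^\circ_j\ne0$. Otherwise $\omega^i$ would be parallel to $\varpi$, and $\nu^\circ$ would annihilate every weight in $T$ except $\omega^i$. This would give $\lambda(T\setminus\{i\})=0$.

In (19), replace the equation of agent $j$ by $\varpi^\top\nu=g_T(z)$. A solution $(u,\nu)$ of the resulting homogeneous linearized system satisfies

$$u^\circ_j(d_ju_j-\omega^{j\top}\nu)=\sum_{l\in T}u^\circ_l(d_lu_l-\omega^{l\top}\nu)=\nu^{\circ\top}\Omega_Tu-\varpi^\top\nu=0 .$$

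So it also satisfies the omitted equation. Then $\sum_{T}d_lu_l^2=\nu^\top\Omega_Tu=0$, and hence $u=0$ and $\nu=0$.

The new system is thus nonsingular, and it remains so after the change in $g_i$. Along its solution, $(x_j,\omega^{j\top}\nu)$ traces the graph of a germ with slope close to $d_j>0$. Taking this germ as the new $g_j$ preserves $g_T$. □

For $p=1$ this applies to $T=\mathcal H$. With a single demand, the output therefore leaves every individual cost ambiguous up to an arbitrary function of nearby slope.

We close with piecewise quadratic costs, such as quadratic generation costs with quadratic penalties for capacity limits. Suppose that each $f^i$, $i\in\mathcal H$, is $C^1$, strongly convex and piecewise quadratic, with finitely many breakpoints and at least one. Let $s_i=(\nabla f^i)^{-1}$ and

$$F(\nu)=\sum_{i\in\mathcal H}\omega^is_i(\omega^{i\top}\nu).$$

Under Assumption 1, $F$ is a piecewise affine homeomorphism of $\mathbb R^p$. Its creases lie on *break hyperplanes* $\omega^{i\top}\nu=\text{const}$. Call the problem *regular* if Assumption 1 holds and:

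- the weights $\omega^i$, $i\in\mathcal H$, are pairwise non-parallel;
- $\omega^{i\top}M^{-1}\omega^1\ne0$ for every $i\in\mathcal H$ and every Jacobian $M$ of $F$;
- no three break hyperplanes share an affine subspace of codimension two.

Given Assumption 1 and the first condition, the other two hold for almost all curvatures and break prices, the second by Lemma 3.2.

**Theorem 4.2** (*Piecewise Quadratic Costs*). *Let two regular problems share $p$, $\omega^1$ and a $C^1$ strongly convex cost $f^1$. Suppose they give agent 1 the same allocation for every $\mathbf b\in\mathbb R^p$. Then they have the same number of agents and, after relabeling and rescaling, the same weights. Their supply curves $s_i$ agree up to translations and linear terms $\beta_iz$ with $\sum_{\mathcal H}\beta_i\omega^i\omega^{i\top}=0$.*

**Proof.** Agent 1 knows $r=\mathbf b-\omega^1x^1$ and $\nabla f^1(x^1)=\omega^{1\top}F^{-1}(r)$, and every $r\in\mathbb R^p$ occurs. So the function $q=\omega^{1\top}F^{-1}$ is the same in both problems.

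Across a facet belonging to agent $i$, the matrix $M^{-1}$ jumps by a nonzero multiple of $nn^\top$, where $n=M^{-1}\omega^i$. By regularity, $\nabla q=M^{-1}\omega^1$ jumps by a nonzero vector $\Delta$, and the jump of $M^{-1}$ equals $\Delta\Delta^\top/(\Delta^\top\omega^1)$. Hence $F^{-1}$ and $\tilde F^{-1}$ have the same cells and the same jumps. It follows that

$$\tilde F^{-1}(r)=F^{-1}(r)+Zr+\nu_0,\qquad Z=Z^\top,\quad Z\omega^1=0.$$

The homeomorphism $\tilde F^{-1}\circ F$ maps cells affinely onto cells. By the third regularity condition, two facets sharing a face of codimension two lie in one break hyperplane exactly when they bound no common cell. So the homeomorphism maps break hyperplanes onto break hyperplanes.

Take a break hyperplane of agent $i$, and let $\tilde\omega$ be normal to its image. On this hyperplane, $\tilde\omega^\top(\nu+ZF(\nu))$ is constant. Each $s_k(\omega^{k\top}\nu)$ with $k\in\mathcal H\setminus\{i\}$ has a crease there that no other term shares. Thus $\tilde\omega^\top Z\omega^k=0$ for all $k\in\mathcal V\setminus\{i\}$. These weights span $\mathbb R^p$, so $Z\tilde\omega=0$. The normals $\tilde\omega$ also span $\mathbb R^p$, so $Z=0$.

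Therefore $\tilde F(\nu+\nu_0)=F(\nu)$. The normals of the break hyperplanes match the agents and their weight directions. After rescaling, each function $\tilde s_i(z+\omega^{i\top}\nu_0)-s_i(z)$ has no crease, so it is affine, with some slope $\beta_i$. Comparing Jacobians gives the stated relation. □

## 5. Examples

*Generic weights.* For generic $\Omega_{\mathcal I}$ with $2\le p\le N-1$, Assumption 1 holds and
$$\lambda(T)=\min\{|T|,\ N+1-|T|,\ p,\ N+1-p\}.$$
So Assumption 2 holds as well.

By differentiating (5), a nonzero shear requires a linear relation among the squares $v_i^2$, $i\in\mathcal H_0$, on $E$, or among the squares $w_i^2$, $i\in\mathcal H$, on $E^\perp$. In dimension $n$, up to $n(n+1)/2$ squares of generic linear forms are independent. Hence there are no nonzero shears when

$$\sqrt{2N}\le p\le N+1-\sqrt{2N}.$$

In this range, for costs covered by Theorem 4.1, agent 1 determines every marginal cost curve near the operating point, up to names, units and translation.

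*The seven generators of [1].* In that example, agents $1,2,3$ have weight $(1,0)$, agents $5,6$ have weight $(0,1)$, and agents $4,7$ have weight $(\frac12,\frac12)$. Proposition 4.2 protects the pairs $\{2,3\}$, $\{5,6\}$ and $\{4,7\}$.

Suppose instead that $\omega^i=(\pi_i,1-\pi_i)$ with seven different splitting ratios $\pi_i$, and that the public direction $\omega^0$ is not parallel to $\omega^1$. Both assumptions now hold, and $Q=\mathcal H$. The shears of degree $m$ correspond to relations among the $(m+1)$th powers of six distinct forms in two variables. For $m=1,2,3$ these relations form spaces of dimension $3,2,1$, and there are none for larger $m$.

For costs covered by Theorem 4.1, agent 1 therefore determines the other six splitting ratios. It also determines the six local supply curves, up to translations and six further real numbers in total.

*Quadratic costs.* If all costs are quadratic and there are no capacity limits, the response is linear and consists of two numbers. Some hypothesis on the costs is therefore needed in Theorem 4.1.

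## 6. Conclusions

For indecomposable problems with generic smooth costs, a rank condition decides whether one agent's allocation exposes all the others. When it holds, the only ambiguities among problems with no more agents are names, units, translations and polynomial shears. When it fails, some group keeps an arbitrary function private. The same exposure holds without genericity under condition (b) of Theorem 4.1, and a global version holds for regular piecewise quadratic costs.

This leakage comes from the output, so protecting the messages of an exact solver cannot remove it. Efficient reconstruction, explicit stability constants and vector-valued local decisions remain open.
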